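# Approximating Longest Cycles and Paths in Undirected Graphs Within $n^\varepsilon$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a longest cycle or path in an undirected $n$-vertex graph. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with approximation ratio $n^\varepsilon$. Nothing is assumed about degrees or connectivity, and the edges may have nonnegative weights. The best published polynomial time ratio known to us is $n/\exp(\Omega(\sqrt{\log n}))$. In Hamiltonian graphs, the length of the cycle that can be found rises from $n^{\Omega(1/\log\log n)}$ to $n^{1-\varepsilon}$. Unless P = NP, this refutes the conjecture of Karger, Motwani, and Ramkumar that some ratio $n^\delta$ is NP-hard to achieve. The algorithm grows a subgraph of constant degree out of recursively computed paths, and turns it into either a long cycle or a better separator.

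## 1 Introduction

The LONGEST CYCLE and LONGEST PATH problems are the optimization versions of Hamiltonicity. In directed graphs they cannot be approximated within $n^{1-\varepsilon}$ unless P = NP [3]. For undirected graphs, Karger, Motwani, and Ramkumar [13] excluded a ratio of $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial time algorithms. They conjectured that a ratio of $n^\delta$ is NP-hard for some $\delta>0$. Algorithms have stayed far from these bounds. If the optimum is $L$, color-coding [1] finds length $\Omega(\log L)$. Work of Björklund and Husfeldt [2], Gabow [10], and Gabow and Nie [11] raised this to $\exp(\Omega(\sqrt{\log L}))$. The resulting ratio is still $n^{1-o(1)}$.

More is known when degrees are small. Feder, Motwani, and Subi [8] found cycles of length $L^{\Omega(1)}$ in graphs of maximum degree three. Feder and Motwani [7] reached length $n^{\Omega(1/\log\log n)}$ in Hamiltonian graphs by first extracting a well connected subgraph of low degree. Feder, Motwani, and Zhu [9] developed this method for subgraphs spanning only $L$ of the vertices. Their degree bound is proportional to $n/L$ times a polylogarithm, and its logarithm divides the exponent of the cycle length. The method therefore loses most when the optimum misses most of the graph.

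We show that, for every fixed $\varepsilon>0$, both problems have a deterministic polynomial time $n^\varepsilon$-approximation in all undirected graphs. The result comes from a more general problem, which we call MAXIMUM TOUR: find a cycle through a bounded number of prescribed edges that uses as many edges as possible from a given set $W$. We approximate this problem within $|W|^\varepsilon$. The exponent of the running time depends on $\varepsilon$ and is very large. The ratio is in terms of $n$, so the bound of [11] remains the better one when $L=n^{o(1)}$.

The algorithm maintains separators that cut $W$ into small parts. It finds valuable paths in these parts recursively, and links them greedily into a subgraph whose degree depends only on $\varepsilon$. It then tries to merge the paths into a single cycle through the prescribed edges. Success bounds what an optimal cycle can collect from these parts. Failure yields a separator that improves the decomposition. The size of this separator per part is either independent of the number of prescribed edges or at most that number, which keeps the number of prescribed edges bounded throughout the recursion.

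Several ingredients have predecessors. Passing through a subgraph of low degree is the idea of [7, 9]. Segal and Verstraete [18] obtained cycles of polynomial length in tough graphs by merging cycles along Mader paths, pairing paths along sacrificed cycles, and comparing total length with a power of the number of cycles; see also Ma and Zhao [16]. Theorem 3 is a weighted form of that scheme with exponent close to one. A recent preprint [19] gives Hamiltonian cycles in sufficiently tough graphs, but our inputs need not be tough. Theorem 2 is in the spirit of Bondy and Locke [4] and uses a standard rerouting argument. Recursion across small separators with a bounded number of terminals is also a known technique, used for example in [14].

Section 2 defines the general problem and proves two facts on disjoint paths. Section 3 merges paths and cycles. Section 4 constructs the subgraph of low degree. Section 5 gives the recursion and applies it to longest cycles and paths.

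## 2 Tours, Splits, and Disjoint Paths

Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/2$. A *constant* depends only on $\varepsilon$, as do the factors hidden by $O$ and $\Omega$. An integer $t$ is fixed last, sufficiently large in terms of all constants. *Bounded* means bounded by a function of $t$ and $\varepsilon$, and *find* means find in deterministic polynomial time. Logarithms are binary.

Graphs may have parallel edges. Disjoint subgraphs share no vertex. For disjoint vertex sets $A,B$, an $A$–$B$ path meets $A$ exactly in its first vertex and $B$ exactly in its last.

An instance $(G,M,W)$ of MAXIMUM TOUR consists of a graph $G$, a matching $M$ with $1\le |M|\le t$, and a set $W\subseteq E(G)\setminus M$ of *counted* edges. A *tour* is a cycle containing $M$. Its *value* is its number of counted edges.

We use two known algorithms.

* For a fixed number of vertex pairs, disjoint paths joining the pairs can be found if they exist [17]. By trying all cyclic orders and orientations, we can therefore find a tour containing a bounded number of given paths, if there is one. In particular we can test feasibility, and solve instances with bounded $|W|$ exactly.
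* Given disjoint vertex sets $T_1,\dots,T_q$ and an integer $p\ge1$, we can find either $p$ disjoint paths, each joining two different sets, or fewer than $4p$ vertices meeting all such paths. Indeed, a maximum packing can be found [5]. If it has fewer than $p$ paths, some $2p-2$ vertices meet all such paths [6], and node multiway cut has a 2-approximation [12].

In Sections 2–4 we are given $G$, $M$, one tour, and a set $S$ of vertices called *marks*. A *split* is a vertex set $Z$ together with $q$ disjoint *cells*. Each cell is a union of components of $G-Z$ and contains more than $2|Z|/q$ marks. We require a split to be of one of two kinds:

* *wide:* $q\ge t$ and $|Z|\le kq$;
* *narrow:* $q=1$, $|Z|\le |M|$, and the cell contains no end of an edge of $M$.

The constant $k$ is 14 times the largest $h$ with which Section 3 invokes Theorem 1.

A *mass* $\mu$ assigns nonnegative numbers to vertices and edges, and $\mu(X)$ is its total on a subgraph $X$. The mass is *tied* if it can be routed to $S$ with at most one unit of flow on the paths containing any given vertex. The mass of an edge is routed from one of its ends. Thus a tied mass is at most 1 on each edge.

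Let $\mu$ be tied, let $X_1,\dots,X_q$ be disjoint subgraphs, and let $Z$ be any vertex set. If $\Omega_i$ is the union of the components of $G-Z$ meeting $X_i$, then
$$\sum_i \max\{0,\ \mu(X_i)-|S\cap\Omega_i|\}\le |Z|. \tag{1}$$
This holds because flow from $X_i$ either ends in $S\cap\Omega_i$ or meets $Z$.

**Theorem 1** *Let $h\le k/14$ be a positive integer. Let $X_1,\dots,X_q$, with $q\ge2t$, be disjoint subgraphs, each of mass at least $80h$ under a tied mass. Then we can find a split, or at least $q/40$ of the subgraphs, called owners, with $h$ paths for each owner. An owner's paths start in it and end in other subgraphs $X_j$, and all the paths are disjoint.*

**Proof.** For each $i$ add a set $T_i$ of $40h$ new vertices adjacent to all of $X_i$. Apply the second algorithm with $p=2hq$.

If it returns paths, we may assume that only their ends are new. Remove the ends and give each path to one of the two subgraphs it joins. No subgraph gets more than $40h$ paths, and those getting fewer than $h$ get fewer than $hq$ altogether. Hence there are at least $q/40$ owners.

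Otherwise it returns a set of fewer than $8hq$ vertices. Let $Z$ be its part in $G$. At most $q/5$ of the sets $T_i$ lie entirely in the returned set, and the sets $\Omega_i$ for the other indices are disjoint. By (1), at most $q/5$ of the $\Omega_i$ have $40h$ marks or fewer. This leaves $q'\ge3q/5\ge t$ cells, with $|Z|\le14hq'$ and $2|Z|/q'<40h$. They form a wide split. □

The next theorem gives up one path of a linkage in order to collect mass from a path that may cross the linkage arbitrarily.

**Theorem 2** *Let $\alpha$ be a mass on edges. Given an $A$–$B$ path $P$ and $h\ge2$ disjoint $A$–$B$ paths, we can find in their union $h-1$ disjoint $A$–$B$ paths, one of which has mass at least $\alpha(P)/(3h^2)$.*

**Proof.** Call the $h$ paths *rails*. If $P$ misses them, use $P$ itself. Otherwise define a *chord* to be a subpath of $P$ with both ends on rails and with no edge or inner vertex on a rail. Apply the following changes as long as possible.

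1. If an end of $P$ is on no rail, follow $P$ from that end to the first rail. Use this piece in place of the corresponding end of the rail.
2. If a chord has both ends on one rail, use it in place of the part of the rail between them.
3. If two disjoint chords join the same two rails in opposite orders, delete the parts of the rails between their ends and insert the chords.

Each change leaves $h$ disjoint $A$–$B$ paths and decreases the number of their edges outside $P$. In the first case this is because the discarded end is not on $P$. In the others it is because $P$ contains no cycle.

At the end, every edge of $P$ lies on a rail or a chord. If no rail has mass $\alpha(P)/(2h)$, the chords between some two rails have mass at least $\alpha(P)/h^2$. Divide these chords into three classes. The chord ending in $B$, if any, forms one class. The rest are assigned alternately to the other two, in their order along $P$.

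Within a class the chords are disjoint, so they have the same order on both rails. We can therefore walk along the two rails, crossing at every chord of the heaviest class. Choose the starting rail so that a chord with an end in $A$ or $B$ is traversed in the direction of $P$. The result is an $A$–$B$ path of the required mass, disjoint from the other $h-2$ rails. □

## 3 Merging Paths and Cycles

We first merge disjoint cycles. Two masses are needed: one measures value, and the other allows Theorem 1 to be applied.

**Theorem 3** *There is a constant integer $\lambda$ with the following property. Let $\alpha,\beta$ be masses with $\beta$ tied, and put $w(X)=\min\{\alpha(X),\beta(X)\}$. Given disjoint cycles with $w(X)\ge\lambda$ for each and $\sum w(X)=w_0$, we can find a split or a cycle $X$ with $\alpha(X)\ge w_0^{1-\eta}/(2t)$.*

**Proof.** Put $\delta=(\eta/4000)^{1/\eta}$. Let $h$ be sufficiently large in terms of $\delta$ and $\eta$, and put $\lambda=\lceil80h/\eta\rceil$.

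For a family of $q$ disjoint cycles, let $\Sigma=\sum w(X)$ and $\Psi=\Sigma/q^\eta$. Initially $\Psi\ge w_0^{1-\eta}$. While $q\ge2t$, we either find a split or decrease $q$ without decreasing $\Psi$. In particular $\Sigma/q\ge\lambda$ throughout. Once $q<2t$, the heaviest cycle suffices.

If, for some $x<1$, the heaviest $xq$ cycles have weight at least $x^\eta\Sigma$, keep only these. So assume that every subfamily of $xq$ cycles has weight at most $x^\eta\Sigma$. Taking $x=1-1/q$ shows that each cycle has weight at least $\bar w=\eta\Sigma/q\ge80h$.

We will twice use the following observation. Suppose a new cycle passes through $\ell$ old ones, and we may choose either of two complementary arcs on each. Choosing the arc of larger $\alpha$ and the arc of larger $\beta$ alternately gives weight at least $\lfloor\ell/2\rfloor\bar w/2$.

Apply Theorem 1, and suppose it returns paths. Shorten each to a *stub*, which joins its owner to another cycle and has no inner vertex on any cycle of the family. Call a cycle *busy* if more than $h/\delta$ stubs end on it. At most $\delta q$ cycles are busy. Discard the stubs that they own, leaving at least $hq/50$ stubs. On each busy cycle, group the ends of the remaining stubs into consecutive pairs, omitting at most one. Different pairs span disjoint arcs. One of the following holds:

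* (a) at least $hq/100$ stubs end on cycles that are not busy;
* (b) at least $hq/500$ pairs have two different owners;
* (c) at least $hq/500$ pairs have a single owner.

In case (c), at least $q/250$ owners have such a pair. For each of them, replace the arc spanned by one pair with the two stubs and an arc of the owner. Keep only the resulting cycles. There are at most $\delta q$ of them, and their total weight is at least $(q/250-\delta q)\bar w/4\ge\eta\Sigma/2000$. Hence $\Psi$ increases.

In case (a), regard the stubs between cycles that are not busy as edges of a multigraph on the family, and put $d=2/\delta$. In case (b), discard the busy cycles, losing at most $\delta^\eta\Sigma=\eta\Sigma/4000$. Regard each pair with different owners, joined by its arc, as an edge, and put $d=1$. In both cases the multigraph has at least $hq/500$ edges and maximum degree at most $dh$, and its edges represent disjoint paths. Call an edge *thick* if at least $\sqrt h$ edges have the same two ends.

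Suppose at least $hq/1000$ edges are thick. Greedily choose a matching of at least $q/(2000d)$ thick edges. Put $g=\lfloor h^{1/4}\rfloor-2$. On each matched cycle $X$, fix a starting point and use the mass $\nu=\alpha/\alpha(X)+\beta/\beta(X)$. Label a vertex by $\lfloor gy/2\rfloor$, where $y$ is the $\nu$-mass preceding it.

Among the paths joining two matched cycles, two have the same labels on both cycles. Insert these two paths and delete the open arc between their ends on each cycle. This merges the cycles and loses at most a fraction $2/g$ of each mass. After all these merges, $\Psi$ has been multiplied by at least
$$(1-2/g)\bigl(1+\eta/(2000d)\bigr),$$
with a further factor $1-\eta/4000$ in case (b). For large $h$ the product exceeds 1.

Otherwise at least $hq/1000$ edges are not thick. While $hq/2000$ of them remain, their underlying simple graph has a subgraph of minimum degree at least $\sqrt h/2000$, and hence a cycle at least that long. Take such a cycle, delete its vertices, and repeat. The cycles taken cover at least $q/(2000d)$ vertices. By the observation, they give at most $2000q/\sqrt h$ disjoint cycles in $G$ of total weight at least $\eta\Sigma/(12000d)$. Keeping only these increases $\Psi$ for large $h$. □

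The recursion will supply paths rather than cycles. A *dumbbell* is a tree made of a path, its *bar*, and two disjoint trees, its *bells*. Each bell meets the bar in exactly one end of the bar, called its root.

**Theorem 4** *There is a constant $N$ with the following property. Suppose some vertices are called nodes, and the mass $1/3$ on each node is tied. Let $\alpha$ be a tied mass on edges. Suppose we are given $s\ge t^2$ disjoint dumbbells whose bars have $\alpha$-mass at least 1, and whose bells each contain $N$ nodes and are unions of at most $N$ paths from the root. Then we can find a split or a cycle of $\alpha$-mass $\Omega(s^{1-\eta}/t)$.*

**Proof.** Put $h=24\lambda+8$ and $w_1=1001\lambda$. Choose $R$ with $(5/4)^R\ge5000(w_1+2)$, and put $N=240h\,2^R$. We stop whenever a split is found.

*Lengthening the bars.* We perform $R$ rounds. Each either finishes the proof or multiplies the lower bound on bar mass by $5/4$. It loses a constant factor in the number of dumbbells and at most half the nodes of a bell. Thus there are always $q=\Omega(s)\ge2t$ dumbbells, and each bell has at least $240h$ nodes.

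Suppose the bars have mass at least $w$. Name the bells of each dumbbell $A$ and $B$, and apply Theorem 1 to the node sets of the bells $A$. Stop each path when it first meets a dumbbell other than its owner.

Consider an owner with bar $P$. Let $P'$ be the shortest initial part of $P$, starting at $A$, with mass at least $w/4$. For each node $y$ of $B$, let $\Pi_y$ be the path in the dumbbell from the last vertex of $P'$ to $y$.

Suppose some $\Pi_y$ meets $h/2$ of the owner's paths. These contain $h/2$ disjoint $A$–$\Pi_y$ paths. Theorem 2, applied with $P'$, gives $h/2-1$ disjoint $A$–$\Pi_y$ paths, one of mass at least $1/(3h^2)$. On one side of its end, $\Pi_y$ contains at least $h/4-1$ other ends. Close the heavy path to a cycle using $\Pi_y$, the path with the farthest of these ends, and $A$.

This cycle contains $h/4-2=6\lambda$ vertices on distinct paths of the owner. Give each of them $\beta$-mass $1/6$. Such cycles are disjoint for different owners. The mass $\beta$ is tied: send it back along the disjoint paths to their starting nodes, and continue with half the flow of the node mass. If at least half the owners give such cycles, Theorem 3 with the masses $3h^2\lambda\alpha$ and $\beta$ finishes the proof.

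For every other owner, averaging gives one of its paths that misses $\Pi_y$ for at least half the nodes $y$ of $B$. Shrink $B$ to the union of the root paths to these nodes. Let $x$ be the last vertex of the chosen path in $A\cup P$. Go from the root of $B$ through $A\cup P$ to $x$, and then follow the chosen path. This gives a *lead*: a path of mass at least $3w/4$ from the smaller bell to another dumbbell.

A loopless digraph of outdegree at most one is 3-colorable. We can therefore keep a third of these owners so that none of their leads ends in a kept owner. Suppose a dumbbell receives $d\ge1$ kept leads. One lead can be continued through at least half the mass of its bar to a bell. This gives a new dumbbell with bar mass at least $5w/4$.

Alternatively, since the receiving dumbbell is a union of $2N+1$ paths, one of these paths contains at least $d/(2N+1)$ ends of leads. Pairing consecutive ends gives $\lfloor d/(4N+2)\rfloor$ disjoint dumbbells with bar mass at least $3w/2$. The better option gives $\Omega(d)$ dumbbells. This completes the round.

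*Closing the bars.* Keep only the $p=\Omega(s)$ final bars. On each choose 1000 disjoint *stretches*. A stretch consists of five consecutive disjoint subpaths $O,I,K,I',O'$, each of mass at least $w_1$. Put $q=1000p$. Apply Theorem 1, with five paths per owner, to the $q$ middle subpaths $K$. Stop each path at its first vertex on a bar outside its owner's $I\cup K\cup I'$.

If three paths of an owner stop in its $O$, apply Theorem 2 to the resulting $K$–$O$ paths and the part of the bar between $K$ and $O$. Closing the two paths obtained through $K$ and $O$ gives a cycle of mass at least $w_1/27$. The same applies to $O'$. If at least half the owners give such cycles, these are disjoint, and Theorem 3 with $\beta=\alpha$ finishes the proof.

Otherwise at least $q/80$ owners have a path that stops outside their stretch. For each, take the part of one such path starting at its last vertex in $I\cup K\cup I'$, and call it an *ear*. The bars and ears form a graph $H$ of maximum degree three.

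In every $O$ and $O'$, choose a heaviest subpath with no end of an ear in its interior, and select one edge of it. All but $q/1000$ of these subpaths have mass at least $w_1/1001=\lambda$. Call those *heavy*. A cycle of $H$ containing a selected edge contains its entire subpath.

Deleting the $2q$ selected edges cuts the bars into $2q+p$ pieces. The ears start in distinct pieces, and each leads to a piece other than its own. They therefore reduce the number of components by at least $q/160$. It follows that at least $q/160-p$ selected edges are not cut edges of $H$. Hence at least $q/250$ heavy subpaths lie on cycles.

A random sum modulo 2 of fundamental cycles contains each of these subpaths with probability $1/2$. By conditional expectations we find a sum containing half of them. Since $H$ has maximum degree three, this sum consists of disjoint cycles. Keep those containing a heavy subpath. Each has mass at least $\lambda$, and their total mass is $\Omega(s)$. Apply Theorem 3 with $\beta=\alpha$. □

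It remains to include the prescribed edges.

**Theorem 5** *Let $\alpha$ be a tied mass on edges. Given a path $\Pi$ of mass $\Lambda\ge t^7$, we can find a split or a tour of mass $\Omega(\Lambda/t^5)$.*

**Proof.** Put $\theta=\Lambda/t^5\ge t^2$ and $p=50t$. Take a tour $C$, and call the components of $C-M$ its *strands*. A *chord* is a subpath of $\Pi$ with both ends on $C$ and with no edge or inner vertex on $C$.

If a chord has both ends on one strand, reroute the strand through it. If two disjoint chords join the same two strands and their ends alternate around $C$, delete the parts of the strands between their ends and insert the chords. Both changes leave a tour with fewer edges outside $\Pi$. Continue until neither applies. We may assume that $\alpha(C)<\theta$.

*The frame.* We construct a *frame* $K$ with disjoint consecutive *windows* $K_1,\dots,K_p$. If $\Pi$ has a subpath disjoint from $C$ of mass at least $p(\theta+2)$, take it as $K$, and cut it into windows of mass at least $\theta$.

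Otherwise every chord, and each of the at most two end pieces of $\Pi$ outside $C$, has mass $O(t\theta)$. The chords then have total mass at least $\Lambda/2$, so those joining some two strands have mass at least $\Lambda/t^2$. Taking alternate ones along $\Pi$ gives disjoint chords of mass at least $t^3\theta/2$. Their ends do not alternate on $C$. Thus they are the rungs of a ladder whose sides lie in the two strands.

Form $p$ consecutive groups of rungs, each with at least two rungs and mass at least $\theta$. This is possible because a group needs only mass $O(t\theta)$. The windows are the ladders spanned by the groups, and $K$ is the ladder spanned by all of them. The rest of $C$ consists of a *left arc* joining the ends of the first rung and a *right arc* joining the ends of the last.

In either case, let $K_{<j}$ be the part of the frame spanned by the windows before $j$, and define $K_{>j}$ similarly. In the ladder case these graphs are 2-connected. For $1<j<p$, the frame contains a $K_{<j}$–$K_{>j}$ path of mass at least $\theta$; in a ladder, cross at every rung of $K_j$. Put $G_1=G-(V(C)\setminus V(K))$.

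*Three disjoint paths.* Suppose $G_1$ has three disjoint $K_{<j}$–$K_{>j}$ paths for some $j$. Theorem 2 gives two such paths, with mass at least $\theta/27$. In the ladder case, extend them disjointly through $K_{<j}$ and $K_{>j}$ to the ends of the first and last rungs. Adding the left and right arcs gives a tour.

In the path case, they close to a cycle $X$ disjoint from $C$. If there are $|M|+1$ disjoint $X$–$C$ paths, two end on the same strand. Reroute that strand through them and the heavier arc of $X$. Otherwise a set $Z$ of at most $|M|$ vertices separates $X$ from $C$. By (1), the components of $G-Z$ meeting $X$ contain at least $\theta/27-t>2t$ marks. This is a narrow split.

*Small cuts throughout.* We may now assume that for every $1<j<p$, at most two vertices separate $K_{<j}$ from $K_{>j}$ in $G_1$. Let $Z_0$ be the union of these separators. For $j=5,10,\dots,p-5$, let $\Omega_j$ be the union of the components of $G_1-Z_0$ meeting $K_j$. It misses $K_{<j-1}$ and $K_{>j+1}$, so these $10t-1$ sets are disjoint.

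The graph $C-M-V(K)$ consists of at most $t+2$ paths. Suppose distinct vertices $x,x'$ of one of them have neighbors in $\Omega_j,\Omega_{j'}$ respectively, with $j<j'$. Follow paths from $x,x'$ through these sets to their first vertices $y,y'$ in $K$. Then $y$ precedes window $j+2$, and $y'$ follows window $j+3$. If $K$ is a path, replace the part of the strand from $x$ to $x'$ by the route through $y$, $K$, and $y'$.

If $K$ is a ladder, assume by symmetry that $x,x'$ are on the left arc, and close that arc to a cycle with the first rung. From $y$, move forward and cross every rung of window $j+2$, arriving at a vertex $z$ of the first rung of $K_{>j+2}$. Link $z,y'$ disjointly in $K_{>j+2}$ to the ends of the last rung, and add the right arc. This gives a path from $x$ to $x'$, which we substitute into the cycle just formed. For both kinds of frame we obtain a tour of mass at least $\theta$.

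Otherwise, by König's theorem, for each of the at most $t+2$ paths, its edges to the sets $\Omega_j$ all meet one vertex of the path or all meet one set $\Omega_j$. Add that vertex to $Z_0$, or discard that set. We obtain a set $Z$ with $|Z|\le103t$ and at least $8t$ remaining sets, each a union of components of $G-Z$. By (1), each has at least $\theta-103t>26$ marks. This is a wide split. □

## 4 Large Subgraphs of Low Degree

A *bridge* of $S$ is either a single edge with both ends in $S$, or the set of edges incident with a component of $G-S$. That component is the *interior* of the bridge, and the marks on its edges are its *attachments*. The bridges partition $E(G)$. The marks cut a tour into *segments*, each lying in one bridge. A tour with fewer than two marks counts as one segment.

**Theorem 6** *Let $U\subseteq E(G)\setminus M$, and suppose every bridge contains at most $x$ edges of $U$. Write $|U|=fx$, and suppose $f\ge t$ and $|S|\le\sigma f$, where $\sigma\ge1$. Assume an oracle with ratio $x^\varepsilon$ for instances with at most $x$ counted edges. Then we can find either a split, or a tour with $A$ edges of $U$ and a set $U'\subseteq U$ with $|U'|\ge|U|/2$, such that every tour has at most*
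$$(t\sigma\log f)^{O(1)}f^\eta x^\varepsilon A$$
*edges of $U'$. There are $(\sigma f)^{O(1)}$ oracle calls per bridge. Each counts only edges of $U$ in that bridge, in a graph with at most two added vertices.*

**Proof.** Call the oracle on $(G,M,U\cap R)$ for every bridge $R$. We will return the best of all tours found, so every segment of every tour has at most $x^\varepsilon A$ edges of $U$.

Let $r$ be the largest power of two with $(2N+1)r\le f/4$. Put $b=\lceil8\sigma(1+\log r)\rceil+2N+1$. In $r$ steps we grow a subgraph $H$ and a set $J\subseteq V(H)$ of *joints*, both initially empty.

*Eligible bridges.* Give weight $2N$ to vertices of the current $H$, weight 1 to other marks, and weight 0 to all other vertices. A bridge $R$ is *fresh* if it has no edge in $H$. For such a bridge, obtain $G_R$ from $G-J$ by deleting the edges and interior of $R$. A vertex $y$ of $G_R$ is *firm* for $R$ if, for every vertex $z\ne y$, its component in $G_R-z$ has weight at least $2N$. A fresh bridge is *eligible* if at most $b$ of its attachments outside $J$ are not firm.

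At most $2|S|/b$ fresh bridges are ineligible. To see this, suppose a mark $y\notin J$ is an attachment of three such bridges $R,R',R''$. After deleting $z$, one of $R',R''$ still has its interior intact and connects $y$ to at least $2N$ marks. So $y$ is firm for $R$. Each mark is therefore a non-firm attachment of at most two of these bridges.

*One step.* For every eligible bridge $R$ and every pair of marks, form the following instance. From $G-J$, delete the edges of $R$ incident with firm attachments outside the pair. Add two vertices adjacent to all firm vertices, and join them by the sole prescribed edge. Count the remaining edges of $U\cap R$.

A solution of positive value gives a path between distinct firm vertices, with at most $b+1$ segments in $R$. Among these segments, over all oracle answers, choose one with the most edges of $U$. Call it the *tile* $P$ of step $i$, and let $a_i$ be its number of edges of $U$. If there is no answer of positive value, put $a_i=0$ and do nothing.

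Let $u,v$ be the ends of $P$. Obtain $G_P$ from $G-J$ by deleting the edges and inner vertices of $P$. Then $G_R\subseteq G_P$, and $G_P$ has disjoint paths from $u,v$ to firm vertices. We claim that $u,v$ lie in disjoint connected sets of $G_P$, each of weight at least $N$.

This is clear if they lie in different components. Otherwise add an edge $uv$, and take an $st$-numbering $z_1=u,\dots,z_p=v$ of the block containing it [15]. Thus each inner $z_j$ has an earlier and a later neighbor. Assign each other vertex of the component to the $z_j$ from which it hangs. Take the first $j$ for which $z_1,\dots,z_j$ and their assigned vertices have weight at least $N$.

If the rest has weight at least $N$, the claim follows. If not, deleting $z_j$ leaves those of $u,v$ that remain in components of weight less than $2N$. One of the two disjoint paths avoids $z_j$, which contradicts the firmness of its end. This proves the claim.

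Grow a tree from $u$ inside its set, one vertex at a time, until its weight reaches $N$. If the last vertex belongs to $H$, keep only the path to it, and make that vertex a joint. Otherwise keep the smallest subtree containing the $N$ marks reached, and call it a *free end*. Do the same at $v$.

Add $P$ and these two trees to $H$. The added graph is a tree with at most $2N$ leaves, and it meets the old $H$ only in its new joints. Each leaf is a joint or a mark of a free end. The tree has edges in at most $2N+1$ bridges. Since joints are never used again, every vertex lies in at most two added trees, and $H$ has maximum degree at most $2N+1$.

*Comparison with an arbitrary tour.* Let $Q$ be a tour. We claim that at step $i$, all but $O(bi)$ of its segments in eligible bridges have at most $(b+1)x^\varepsilon a_i$ edges of $U$.

Put $\ell=(b+1)(4N+1)$. We may assume that $Q$ has more than $2\ell+1$ segments. Exclude those within $\ell$ positions of a segment meeting $J$. There are $O(bi)$ of them.

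Start at a remaining segment in an eligible bridge $R$, and follow $Q$ for $\ell$ segments in either direction. We must meet a firm vertex. Otherwise at most $b$ of the marks passed are attachments of $R$, so some $4N$ consecutive marks lie on a subpath in $G_R$. A middle one of these marks is firm, a contradiction.

The path between the first firm vertices in the two directions is feasible for one of the oracle calls. The answer has at least an $x^{-\varepsilon}$ fraction of its value, spread over at most $b+1$ segments. This proves the claim.

*Extracting dumbbells.* Consider $H$ after $s$ steps, all with $a_i>0$. Call its marks and joints *nodes*. The mass $1/3$ on each node is tied: marks stay where they are, and each joint is routed to its tile along the path added with it.

Let $\Gamma$ join two nodes when $H$ has a path between them with no inner node. Cutting $H$ at its nodes leaves subtrees of the added trees, each with at most $2N$ leaves. Hence $\Gamma$ has constant maximum degree.

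Call a tile *good* if it is the bar of a dumbbell in $H$ whose bells have exactly $N$ nodes and only nodes as leaves. It suffices to have bells with at least $N$ nodes, since they can be pruned. Every component of $H$ contains a free end, at every step. Consequently every tile added with a free end is good.

Let $Y$ be the set of marks in free ends. By induction on the steps, every component of $H-z$ meets $Y$, for every vertex $z$. Indeed, each component of an added tree minus $z$ contains a leaf of that tree, which lies in $Y$ or in the older graph.

By Menger's theorem in the older graph, a tile added with two joints therefore extends to a path with both ends in $Y$. Either the tile is good, or one of its ends is within distance $N$ of $Y$ in $\Gamma$. There are $O(|Y|)$ tiles of the latter kind, and $|Y|$ is at most $2N$ times the number of good tiles. So $\Omega(s)$ tiles are good.

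There are at most $2s$ joints, so half the good tiles contain only $O(1)$ nodes each. Their dumbbells also have $O(1)$ nodes. If two of them intersect, they contain nodes that are equal or adjacent in $\Gamma$. Each therefore meets $O(1)$ others, and a greedy choice gives $\Omega(s)$ disjoint dumbbells.

Spread one unit of mass $\alpha$ evenly over the edges of $U$ in each chosen bar. This mass is tied, since the bars are disjoint and end in marks. Put $a(s)=\min_{i\le s}a_i$. Every subgraph $X$ has at least $a(s)\alpha(X)$ edges of $U$. If $s\ge t^{20}$, apply Theorem 4, delete one edge of the resulting cycle, and apply Theorem 5. Unless a split is found, we get
$$A\ge a(s)\,s^{1-\eta}/t^7. \tag{2}$$
This inequality is trivial if $a(s)=0$.

*The set $U'$.* For each $s=1,2,4,\dots,r$, fix a step $i\le s$ attaining $a(s)$. Let $U'$ consist of the edges of $U$ in bridges eligible at all these steps. Bridges that ceased to be fresh exclude at most $(2N+1)rx\le|U|/4$ edges. The other ineligible bridges exclude at most $2|S|x(1+\log r)/b\le|U|/4$.

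For each such $s$, all but $O(bs)$ segments of $Q$ have at most
$$(b+1)\,t^{20}s^{\eta-1}x^\varepsilon A$$
edges of $U'$. For $s\ge t^{20}$ this follows from the comparison above and (2). For smaller $s$ it follows from the first paragraph of the proof. The tour has $O(\sigma r)$ segments. Sort them by their number of edges of $U'$, bound the first $O(b)$ by $x^\varepsilon A$ each, and sum over the powers of two. The total is $O\bigl(b(b+\sigma)t^{20}r^\eta x^\varepsilon A\bigr)$, as required. □

## 5 The General Case

The *boundary* $\partial F$ of an edge set $F$ consists of the vertices incident with edges both in and outside $F$. Checking each vertex gives
$$|\partial(F\setminus F')|+|\partial(F'\setminus F)|\le|\partial F|+|\partial F'|. \tag{3}$$

Let $F\cap M=\emptyset$. The edges of a tour in $F$ form disjoint paths, called its *visits* to $F$. There are at most $|\partial F|/2$ visits. An *instance inside $F$* is obtained from the graph formed by $F$ by deleting some boundary vertices and adding a matching of between 1 and $t$ new edges on the remaining boundary vertices. The new edges are prescribed, and the surviving edges of $W\cap F$ are counted.

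**Theorem 7** *Let $F_1,\dots,F_p\subseteq E(G)\setminus M$ be disjoint edge sets, with $p$ and all $|\partial F_i|$ bounded. Given $\rho$-approximate solutions to all feasible instances inside them, we can find a tour whose value is at least $\rho^{-1}\sum|Q\cap W\cap F_i|$ for every tour $Q$. The sum is over the sets that $Q$ visits at most $t$ times.*

**Proof.** Choose at most one given solution for each $F_i$, remove the new edges, and look for a tour containing the resulting paths. There are boundedly many choices, each with boundedly many paths. Return the best tour found.

To bound its value, modify $Q$ in one set at a time. Suppose the current tour visits $F_i$ between 1 and $t$ times. Replace each of its paths outside $F_i$ by a new edge, and delete the boundary vertices inside those paths. This gives a feasible instance inside $F_i$. Its given solution, with the outside paths restored, is again a tour. It retains a $1/\rho$ fraction of the value in $F_i$ and changes nothing in the other sets. The final tour shows that one of our choices succeeds with the required value. □

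We next treat instances in which no set of small boundary holds almost all counted edges.

**Theorem 8** *Let $1/2\le\theta<1$ and $\gamma>0$ be constants, and put $i_0=\lceil\log^2t\rceil$. Let $(G,M,W)$ be feasible, with $|W|\le m$ and $m\ge2^{i_0+1}$. Suppose every $F\subseteq E(G)\setminus M$ with $|\partial F|\le|M|$ has at most $\theta m$ counted edges. Assume an oracle with ratio $y^\varepsilon$ for instances with $y\le\theta m$ counted edges. Then we can achieve ratio $(\theta^\varepsilon+\gamma)m^\varepsilon$.*

*Apart from boundedly many calls, the oracle calls form $2^{O(j)}$ batches for each $i_0<j\le\log m$. Calls in such a batch have at most $m/2^j$ counted edges each, and at most $m$ in total.*

**Proof.** Put $m_i=m/2^i$ and $I=\lfloor\log m\rfloor$. We maintain disjoint classes $U_0,\dots,U_I\subseteq W$ and vertex sets $S_0,\dots,S_I$, with the following invariant.

> A bridge of $S_i$ that contains an edge of $U_i$ contains at most $m_i$ such edges, and no edge from a class of larger index.

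Initially $U_I=W$, the set $S_I$ consists of the ends of these edges, and all other sets are empty. Edges will only move to classes of smaller index or leave the classes altogether.

While some $j>i_0$ has $|U_j|\ge m/j^2$, apply Theorem 6 to $U_j$, $S_j$, and $x=m_j$. We show below that $|S_j|=O(tj^22^j)$. Since $2^j/j^2\le f\le2^j$, we have $f\ge t$ and may take $\sigma=O(tj^4)$. If a tour and a set $U'$ are returned, save the tour, remove $U'$ from its class, and call these edges *paid*. This happens at most $2j^2$ times for each $j$.

*Using a split.* Suppose a split with separator $Z$ and $q$ cells is returned. For each cell, let $F$ be the set of edges incident with it. These edge sets are disjoint unions of bridges of $Z$. Let $g(i)$ count the edges of $F$ in classes of index greater than $i$.

Call the cell *light* if $g(j-1)\le m_j$. Otherwise its *level* is the least $i$ with $g(i)>m_i/2$. Then $i<j$, and minimality gives $g(i)\le m_i$. We distinguish three cases.

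1. At least half the cells are light. Add $Z$ to $S_j$ and remove the marks in light cells. For each light cell, move its edges from classes above $j$ into $U_j$. By the definition of a split, $|S_j|$ decreases.
2. The split is narrow, and its cell has level $i\le i_0$. *Record* its edge set $F$, and remove the edges of $F$ from all classes.
3. Otherwise choose a level $i$ shared by at least $q/(4(i+1)^2)$ cells. It exists because $\sum(i+1)^{-2}<2$. *Promote* these cells: add $Z$ to $S_i$, and move their edges from classes above $i$ into $U_i$.

The invariant is preserved. In case 1, a new bridge either lies in the edge set of a light cell, or lies in an old bridge and contains no moved edge. In case 3, a new bridge containing a moved edge lies in the edge set of one promoted cell. It also lies in an old bridge that, by the invariant, contained no edge of $U_i$. Hence it has at most $m_i$ edges of $U_i$ and none of larger index. The invariant for the other bridges and classes is unaffected.

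A cell promoted to level $i$ brings more than $m_i/2$ edges into $U_i$, and no edge enters that class twice. Thus fewer than $2^{i+1}$ cells are ever promoted to level $i$. Each accounts for at most $4k(i+1)^2$ new marks if its split is wide, and at most $t$ if it is narrow. Consequently
$$|S_i|=O(i_0^2\,2^i)\quad(i\le i_0),\qquad |S_i|=O(t\,i^2\,2^i)\quad(i>i_0).$$
These bounds also hold for the initial size plus all additions by promotion, so they bound the number of occurrences of case 1. Fewer than $2^{i_0+1}$ sets are recorded, since each removes more than $m_{i_0}/2$ edges. Theorem 6 is therefore applied $2^{O(j)}$ times at index $j$. As $t\le2^j$, this gives the stated batches of calls.

A wide split promoted to level $i$ satisfies $t/(4(i+1)^2)<2^{i+1}$. Hence every nonempty class has $2^i\ge\sqrt t$.

*The final bounds.* When the loop ends, we compute the further tours described below. Let $A$ be the best value among all tours found, and let $Q$ be any tour. In what follows, $o(1)$ tends to zero as $t$ grows, uniformly over instances.

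By Theorem 6, the number of paid edges on $Q$ is at most
$$\sum_{j>i_0}2j^2(tj)^{O(1)}2^{\eta j}m_j^\varepsilon A=o(1)\,m^\varepsilon A.$$

The classes above $i_0$ now contain at most $m/i_0$ edges altogether. One oracle call counting just these edges bounds their contribution to $Q$ by $(m/i_0)^\varepsilon A=o(1)m^\varepsilon A$.

For a nonempty class $U_i$ with $i\le i_0$, take the bridges of $S_i\cup V(M)$ containing its edges. Pack them greedily into at most $2^{i+1}+1$ groups, each with at most $m_i$ edges of $U_i$. Apply Theorem 7, counting only $U_i$. The groups visited at most $t$ times by $Q$ contribute at most $m_i^\varepsilon A$.

Altogether $Q$ makes at most $|S_i|+2t$ visits to these groups. The groups visited more than $t$ times therefore contain at most
$$(|S_i|+2t)\,m_i/t=O(m/\sqrt t)$$
edges of $U_i$. For each collection of groups within this size bound, call the oracle on $(G,M)$, counting its edges of $U_i$. There are boundedly many collections. Since $m_i\le m/\sqrt t$ as well, all classes $i\le i_0$ together contribute $O(i_0t^{-\varepsilon/2})m^\varepsilon A=o(1)m^\varepsilon A$.

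Finally, each recorded set avoids $M$ and has boundary at most $|M|\le t$. It therefore has at most $\theta m$ counted edges. If two recorded sets overlap, (3) lets us remove their intersection from one of them while keeping its boundary at most $t$. Repeating this makes the sets disjoint without changing their union. Theorem 7 bounds their contribution by $(\theta m)^\varepsilon A$.

Every edge of $W$ has been accounted for. For sufficiently large $t$, the value of $Q$ is at most $(\theta^\varepsilon+\gamma)m^\varepsilon A$. □

**Theorem 9** *For every fixed $\varepsilon>0$ and every fixed bound on $|M|$, MAXIMUM TOUR has a deterministic polynomial time algorithm with approximation ratio $|W|^\varepsilon$.*

**Proof.** Choose constants $0<c\le1/2$ and $\gamma>0$ with
$$(1-c)^\varepsilon+\gamma\le1,\qquad 2^{-\varepsilon}+\gamma+c^\varepsilon\le1.$$
Then choose $t$ sufficiently large and at least the given bound on $|M|$. We use induction on $m=|W|$, with recursive calls as the oracle. Infeasible instances are detected directly, and instances with $m<2^{i_0+1}$ are solved exactly.

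Call $F\subseteq E(G)\setminus M$ *cheap* if $|\partial F|\le t$. A set has boundary within $Z$ exactly when it is a union of bridges of $Z$. By trying all $Z$ of size at most $t$, we can find a cheap subset with the most counted edges inside any given edge set.

If no cheap set has more than $(1-c)m$ counted edges, apply Theorem 8 with $\theta=1-c$.

Otherwise let $F_1$ be such a set. Find an inclusion-minimal cheap set $F_2\subseteq F_1$ with more than $m/2$ counted edges, by repeatedly searching inside the current set with one edge removed. We claim that every instance $(G',M',W')$ inside $F_2$ satisfies the boundary hypothesis of Theorem 8 with $\theta=1/2$.

Suppose instead that $F'\subseteq E(G')\setminus M'$ has more than $m/2$ counted edges, and its boundary $B$ in $G'$ has size at most $|M'|$. Form $F''$ by adding to $F'$ all edges of $G$ incident with vertices of $F'$ outside $B\cup\partial F_2$. The added edges lie in $F_2$ and lead to deleted boundary vertices. An end of $M'$ that meets $F'$ belongs to $B$. Therefore
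$$\partial F''\subseteq B\cup(\partial F_2\setminus V(M')).$$
This gives $|\partial F''|\le|\partial F_2|-|M'|$. So $F''$ is a cheap proper subset of $F_2$ with more than $m/2$ counted edges, a contradiction.

Theorem 8 thus solves the feasible instances inside $F_2$ with ratio $(2^{-\varepsilon}+\gamma)m^\varepsilon$. The set $F_1\setminus F_2$ has fewer than $m/2$ counted edges, so recursion solves its instances within the same ratio. Both sets have boundary at most $2t$, and every tour visits each at most $t$ times. Combine their solutions by Theorem 7. Make one further recursive call on $(G,M,W\setminus F_1)$, which has fewer than $cm$ counted edges. The better of the two tours has ratio at most $(2^{-\varepsilon}+\gamma+c^\varepsilon)m^\varepsilon\le m^\varepsilon$.

Every recursive call has at most $(1-c)m$ counted edges. The depth is therefore $O(\log m)$, and all graphs have polynomial size. We show that the total number of calls with nonempty $W$ is at most $m^d$, for a sufficiently large fixed $d$. Inductively, for some bounded $K$, this number is at most
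$$1+K\bigl((1-c)m\bigr)^d+\sum_{j\ge1}K2^{Kj}\,m\,(m/2^j)^{d-1}.$$
For large $d$ this is at most $m^d$. The other work in each call takes polynomial time. □

Longest cycles and paths now follow by choosing $M$ and $W$.

**Theorem 10** *For every fixed $\varepsilon>0$, a longest cycle, a longest path, and a longest path between two given vertices can be approximated within $n^\varepsilon$ in deterministic polynomial time, in simple undirected $n$-vertex graphs with nonnegative edge weights. In particular, a cycle of length at least $n^{1-\varepsilon}$ can be found in every Hamiltonian graph.*

**Proof.** For cycles, try every edge as the sole member of $M$, and every edge weight as a threshold. Let $W$ consist of the other edges whose weight is at least the threshold, and apply Theorem 9 with $\varepsilon/3$. Return the heaviest cycle found.

Let $w_1\ge w_2\ge\cdots$ be the edge weights of an optimal cycle. For some $i$ we have $iw_i\ge\mathrm{OPT}/(1+\ln n)$. With threshold $w_i$ and with $M$ on that cycle, we obtain at least $i/n^{2\varepsilon/3}$ edges of weight at least $w_i$, counting the prescribed edge if it qualifies. The ratio is at most $(1+\ln n)n^{2\varepsilon/3}$. This is at most $n^\varepsilon$ for large $n$, and smaller graphs are solved exactly.

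For a path between given vertices, add a new edge joining them and prescribe it. Trying all pairs of ends handles the unrestricted path problem. □
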